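\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hth}{\widehat{\theta}_n}

\title{\bf A Short Proof of the Asymptotic Properties of the Normal Mixture QMLE
for Double Autoregressive Models via Exponential Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the consistency and asymptotic normality of
the normal mixture quasi-maximum likelihood estimator (NM-QMLE) for DAR($p$)
models, stated by Chen, Shi and Wang (2025). Any normal mixture can be tilted
into one with mean zero and variance one, and the tilt raises the expected
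log-likelihood by exactly a Kullback--Leibler divergence. This identity
identifies the parameter and makes the score a martingale difference. No entry
of the score or of the Hessian has to be computed. The proof gives almost sure
convergence and dispenses with several of the original assumptions. The original
uniqueness assumption leaves its range unspecified. When it ranges over all
standardized mixtures, we prove both theorems in full. When it ranges only over
the compact parameter space, we prove them for the local maximizer and show that
they are false for the global one.
\end{abstract}

\noindent{\it Keywords:} Double autoregression, Exponential tilting, Normal
mixture, Quasi-maximum likelihood estimation

\section{Introduction}

In a double autoregressive (DAR) model, the same lagged observations drive the
conditional mean and the conditional variance. \citet{L2004,L2007} developed
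Gaussian likelihood inference for this model. A non-Gaussian working density can
be more efficient when the innovations are skewed or heavy-tailed. However,
\citet{NS1997} showed that it may destroy consistency, because the fitted density
need not prefer the true location and scale.

Normal mixtures were used as working densities by \citet{LL2009} for GARCH models
and by \citet{HL2011} for ARMA-GARCH models. \citet{CSW2025} introduced the
NM-QMLE for DAR($p$) models and stated that it is consistent and asymptotically
normal. Their argument assumes a location and scale condition of the
Newey--Steigerwald type. It passes through five lemmas, in which the first
derivatives and many second derivatives of the quasi-likelihood are calculated
entry by entry.

Normal mixtures have a property that makes such a condition unnecessary: their
likelihood equations force the fitted mean and variance to equal those of the
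data \citep{B1970}. \citet{FS2023} used this to prove consistency of mixture
pseudo maximum likelihood estimators in structural vector autoregressions. Theirs
is the closest earlier work, and the insight that moment matching gives
consistency is theirs.

This paper makes two contributions. The first is a short proof of the theorems of
\citet{CSW2025}. In place of the likelihood equations, we use the fact that
$K$-component normal mixtures are closed under tilting by the exponential of a
quadratic. The classical Pythagorean identity for exponential families
\citep[see][]{C1975,D2026} then gives the required global inequality in one line.
All moment bounds come from writing the working density as a sum of exponentials
of quadratics whose coefficients are smooth functions on a compact set. This is a
compact form of the boundedness of $y_{t-j}^2/h_t$ exploited by
\citet{L2004,L2007}. The remaining steps follow the usual scheme for extremum
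estimators \citep{A1985} and are written out. The only limit theorems quoted are
the ergodic theorem and the martingale central limit theorem.

The second contribution concerns the statement. The uniqueness assumption of
\citet{CSW2025} can be read in two ways. Under the wider reading our proof gives
both theorems in full. Under the narrower one it gives them for the local
maximizer, and a counterexample shows that no proof exists for the global
maximizer. The main proof occupies Appendices~\ref{app:lem}--\ref{app:2} and does
not depend on the counterexample.

\section{Methodology}

\subsection{Model Setup}

The observations follow
\begin{equation}\label{dar}
y_t=m_t(\phi^0)+\eta_t\sqrt{h_t(\omega^0,\alpha^0)},\qquad t\ge1,
\end{equation}
where $m_t(\phi)=\sum_{j=1}^p\phi_jy_{t-j}$ and
$h_t(\omega,\alpha)=\omega+\sum_{j=1}^p\alpha_jy_{t-j}^2$. The innovations are
independent of the initial values $y_{1-p},\dots,y_0$. The parameter
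$\theta_1=(\phi,\omega,\alpha)$ ranges over
$\Theta_1\subset\R^p\times(0,\infty)^{p+1}$, and its true value is
$\theta_{10}=(\phi^0,\omega^0,\alpha^0)$.

\subsection{Normal Mixture Quasi-Maximum Likelihood Estimation}

Let $f(\cdot\,;\mu,\sigma)$ be the $N(\mu,\sigma^2)$ density and fix $K\ge1$. A
\emph{standardized mixture} is a density
\[
g_{\theta_2}=\sum_{k=1}^Kp_kf(\cdot\,;\mu_k,\sigma_k),\qquad
\sum_kp_k=1,\quad\sum_kp_k\mu_k=0,\quad\sum_kp_k(\mu_k^2+\sigma_k^2)=1,
\]
with $p_k\ge0$ and $\sigma_k>0$, labelled so that $p_K>0$. The constraints make
$(p_K,\mu_K,\sigma_K)$ a smooth function of
$\theta_2=(p_k,\mu_k,\sigma_k)_{k<K}$. Let $\A\subset\R^{3(K-1)}$ be the set of
all such $\theta_2$. Take $\Theta_2\subset\A$, and put
$\theta=(\theta_1,\theta_2)$ and $\Theta=\Theta_1\times\Theta_2$. The NM-QMLE
$\hth$ is any measurable maximizer over $\Theta$ of
\[
l_n(\theta)=\frac1n\sum_{t=1}^nW_t(\theta),\qquad
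W_t(\theta)=\log\bigg\{\frac1{\sqrt{h_t(\omega,\alpha)}}\,
g_{\theta_2}\bigg(\frac{y_t-m_t(\phi)}{\sqrt{h_t(\omega,\alpha)}}\bigg)\bigg\}.
\]
For normal mixtures $q$ and $q'$, write
\[
Q(q)=\E\log q(\eta_1),\qquad d(q',q)=\int q'\log(q'/q).
\]
The Kullback--Leibler divergence $d(q',q)$ is nonnegative and vanishes only if
$q'=q$. The pseudo-true value $\theta_{20}$ maximizes $Q(g_{\theta_2})$, that is,
it gives the mixture closest in divergence to the innovation law. Put
$\theta_0=(\theta_{10},\theta_{20})$.

\section{Asymptotic properties of NM-QMLE}

We list the assumptions of \citet{CSW2025} with their numbering.

\medskip
\noindent\textbf{Assumption A1.} $\Theta$ is compact and contains $\theta_0$ in
its interior.

\noindent\textbf{Assumption A2.} $\{y_t\}$ is strictly stationary and ergodic,
with a finite second moment.

\noindent\textbf{Assumption A3.} The $\eta_t$ are i.i.d.\ with mean zero,
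variance one and a density.

\noindent\textbf{Assumption A4.} $\theta_{20}$ is essentially unique, and
\begin{itemize}
\item[(a)] $\E\log\{ug_{\theta_2}(u\eta_1)\}<Q(g_{\theta_{20}})$ whenever
$\theta_2\ne\theta_{20}$ and $u>0$;
\item[(b)] for each $a\in\R$, the point $b=0$ maximizes
$\E\log g_{\theta_{20}}(a\eta_1+b)$.
\end{itemize}

\noindent\textbf{Assumption A5.} $\E\eta_1^4<\infty$.

\noindent\textbf{Assumption A6.} $H=-\E\nabla^2W_t(\theta_0)$ and
$J=\Var\{\nabla W_t(\theta_0)\}$ are invertible.

\noindent\textbf{Assumption (ID).} The density $g_{\theta_2}$ determines its
mixing measure.
\medskip

Essential uniqueness means uniqueness up to relabelling the components. Only one
labelling of $\theta_{20}$ is kept in $\Theta_2$, since $l_n$ cannot distinguish
between labellings.

A4(a) does not say over which set $\theta_2$ ranges. In Theorems~\ref{t1}
and~\ref{t2} it ranges over the standardized mixtures $\A$, apart from
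relabellings of $\theta_{20}$. Theorem~\ref{t3} treats the other reading. All
that we use of A4 is the following consequence of the case $u=1$ of (a):
\begin{align}
Q(g_{\theta_2})&<Q(g_{\theta_{20}})
  &&\text{for }\theta_2\in\Theta_2\setminus\{\theta_{20}\},\label{U}\\
Q(g_{\theta_2})&\le Q(g_{\theta_{20}})
  &&\text{for }\theta_2\in\A.\label{G}
\end{align}

\begin{thm}\label{t1}
If A1--A4 hold, then $\hth\to\theta_0$ almost surely.
\end{thm}

\begin{thm}\label{t2}
If A1--A6 hold, then
$\sqrt n(\hth-\theta_0)\xrightarrow{d}N(0,H^{-1}JH^{-1})$.
\end{thm}

\begin{thm}\label{t3}
Suppose that A4(a) is required only for $\theta_2\in\Theta_2$.
\begin{itemize}
\item[(i)] Theorems~\ref{t1} and~\ref{t2} hold for the maximizer of $l_n$ over any
sufficiently small closed ball centred at $\theta_0$. Theorem~\ref{t2} also holds
for the maximizer over $\Theta$ whenever that maximizer is consistent.
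\item[(ii)] There is a model with $p=1$ and $K=2$ that satisfies A1--A6 and (ID),
in which the maximizer over $\Theta$ is inconsistent.
\end{itemize}
\end{thm}

\begin{rem}
The proofs of Theorems~\ref{t1} and~\ref{t2} do not use A4(b), A4(a) with
$u\ne1$, any moment of $y_t$, the invertibility of $J$, or (ID). Removing A4(b)
matters for skewed innovations, because its case $a=0$ requires
$g_{\theta_{20}}$ to have its mode at its mean.
\end{rem}

\begin{rem}
The proof of Lemma~4 in \citet{CSW2025} takes $\theta_2\in\Theta_2$ and applies
A4(b) to $g_{\theta_2}$, although A4(b) is assumed only for $g_{\theta_{20}}$.
By Theorem~\ref{t3}(ii), that step cannot be repaired under the narrower reading.
\end{rem}

\section{Conclusion}

Suppose that the best standardized $K$-component mixture is essentially unique and
lies in the interior of the parameter space. Then the NM-QMLE needs no separate
condition on location or scale: a shifted or rescaled mixture is always beaten by
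its own tilt. If the pseudo-true mixture is best only within the chosen parameter
space, this argument remains valid locally, but the global maximizer can be
inconsistent.

\appendix

\section{Lemmas}\label{app:lem}

We assume A1--A3 in this appendix.

\begin{lem}\label{tilt}
Let $q=\sum_{k=1}^Kp_kf(\cdot\,;\mu_k,\sigma_k)$, with $p_K>0$, be a mixture with
arbitrary mean and variance. There is $\theta_2^*\in\A$ such that
\begin{equation}\label{pyth}
Q(q)=Q(g_{\theta_2^*})-d(g_{\theta_2^*},q).
\end{equation}
\end{lem}

\begin{proof}
Put $T(z)=(z,z^2-1)^\top$ and $Z(\lambda)=\int e^{\lambda^\top T}q$ for
$\lambda\in\R^2$. The function $Z$ is finite exactly on the open half-plane
$\lambda_2<\min\{1/(2\sigma_k^2):p_k>0\}$, and it is smooth there. By Fatou's
lemma it is lower semicontinuous on $\R^2$. It also tends to infinity with
$|\lambda|$. Indeed, suppose that $|\lambda|\to\infty$ and
$\lambda/|\lambda|\to\nu$ along a sequence. The nonzero polynomial $\nu^\top T$ has
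mean zero under $N(0,1)$, so it is positive on an interval. On that interval the
integrand tends to infinity, and Fatou's lemma applies again.

Hence $Z$ has a minimizer $\lambda$, at which
\begin{equation}\label{root}
\int Te^{\lambda^\top T}q=0 .
\end{equation}
So the density $q^*=e^{\lambda^\top T}q/Z(\lambda)$ has mean zero and variance
one. The factor $e^{\lambda^\top T}$ turns each component of positive weight into
a positive multiple of a normal density. Therefore $q^*=g_{\theta_2^*}$ for some
$\theta_2^*\in\A$. Finally, $\log(q^*/q)$ is a polynomial of degree at most two,
and $\eta_1$ has the same first two moments as $q^*$. Thus
\[
Q(q^*)-Q(q)=\E\log\frac{q^*(\eta_1)}{q(\eta_1)}=\int q^*\log\frac{q^*}{q}
=d(q^*,q).\qedhere
\]
\end{proof}

Next we move the regressors to the unit sphere $\mathbb S\subset\R^{p+1}$. Let
$X_t$ be the vector $(1,y_{t-1},\dots,y_{t-p})$ divided by its length. For
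$x=(x_0,\dots,x_p)\in\mathbb S$ define
\[
u=u(\theta,x)=\bigg(\frac{\omega^0x_0^2+\sum_j\alpha_j^0x_j^2}
{\omega x_0^2+\sum_j\alpha_jx_j^2}\bigg)^{1/2},\qquad
b=b(\theta,x)=\frac{\sum_j(\phi_j^0-\phi_j)x_j}
{(\omega x_0^2+\sum_j\alpha_jx_j^2)^{1/2}},
\]
and $w(\theta,x,z)=\log\{ug_{\theta_2}(uz+b)\}$. By \eqref{dar},
\begin{equation}\label{Ww}
W_t(\theta)=w(\theta,X_t,\eta_t)-\tfrac12\log h_t(\omega^0,\alpha^0),
\end{equation}
where the last term does not involve $\theta$. The pair $(X_t,\eta_t)$ is a fixed
function of $(y_t,\dots,y_{t-p})$, so these pairs form a stationary ergodic
sequence. Also, $X_t$ is determined by the past $\{y_s:s<t\}$, and $\eta_t$ is
independent of that past.

\begin{lem}\label{bounds}
Let $U$ be a closed ball centred at $\theta_0$ and contained in the interior of
$\Theta$. There is a constant $C$ such that, for all $x\in\mathbb S$ and
$z\in\R$,
\[
\sup_{\Theta}|w|\le C(1+z^2),\qquad
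\sup_{U}\|\nabla w\|\le C(1+z^2),\qquad
\sup_{U}\|\nabla^2w\|\le C(1+z^4),
\]
where derivatives are taken in $\theta$.
\end{lem}

\begin{proof}
We have $e^w=\sum_kp_ke^{P_k}$, where $P_k=\log\{uf(uz+b;\mu_k,\sigma_k)\}$ is a
quadratic in $z$. Its coefficients are smooth functions of $(\theta,x)$, and
$\Theta\times\mathbb S$ is compact. The first bound follows from
$\min_kP_k\le w\le\max_kP_k$.

On $U$ all weights are positive, so $V_k=\log p_k+P_k$ is again a quadratic in $z$
with smooth coefficients. Hence $\nabla V_k$ and $\nabla^2V_k$ are $O(1+z^2)$
uniformly on $U\times\mathbb S$. The numbers $\tau_k=e^{V_k-w}$ are positive and
sum to one, and
\[
\nabla w=\sum_k\tau_k\nabla V_k,\qquad
\nabla^2w=\sum_k\tau_k\big(\nabla^2V_k+\nabla V_k\nabla V_k^\top\big)
-\nabla w\nabla w^\top .
\]
This gives the other two bounds.
\end{proof}

The last lemma is the standard uniform ergodic theorem.

\begin{lem}\label{ulln}
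Let $F_t(\theta)=F(\theta,X_t,\eta_t)$, where $F$ is continuous and $\theta$
ranges over a compact set. If $\E\sup_\theta\|F_1(\theta)\|<\infty$, then $\E F_1$
is continuous, and almost surely $n^{-1}\sum_{t\le n}F_t\to\E F_1$ uniformly.
\end{lem}

\begin{proof}
Let $\Delta_t(\delta)=\sup_{|\theta-\theta'|\le\delta}
\|F_t(\theta)-F_t(\theta')\|$. By dominated convergence,
$\E\Delta_1(\delta)\to0$ as $\delta\to0$, which gives continuity. Apply the
ergodic theorem to $\Delta_t(\delta)$, and to $F_t$ at the points of a finite
$\delta$-net. Almost surely,
$\limsup_n\sup_\theta\|n^{-1}\sum_{t\le n}F_t-\E F_1\|\le2\E\Delta_1(\delta)$.
Now let $\delta\to0$ along a sequence.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{app:1}

Fix $\theta$ and $x$. The density $q(z)=ug_{\theta_2}(uz+b)$ is a normal mixture
with mean $-b/u$ and variance $u^{-2}$. By Lemma~\ref{tilt} and \eqref{G},
\begin{equation}\label{key}
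\E w(\theta,x,\eta_1)=Q(q)\le Q(g_{\theta_2^*})\le Q(g_{\theta_{20}})
=\E w(\theta_0,x,\eta_1).
\end{equation}
If equality holds throughout, then $q=g_{\theta_2^*}$ is standardized. Hence
$u=1$ and $b=0$, and then $\theta_2=\theta_{20}$ by \eqref{U}.

Let $M(\theta)=\E w(\theta,X_t,\eta_t)$, which is finite by Lemma~\ref{bounds}.
Integrating \eqref{key} over the law of $X_t$ gives $M(\theta)\le M(\theta_0)$.
Equality requires $\theta_2=\theta_{20}$ and, almost surely,
\[
m_t(\phi)=m_t(\phi^0),\qquad h_t(\omega,\alpha)=h_t(\omega^0,\alpha^0).
\]
These are polynomial equations in $(y_{t-1},\dots,y_{t-p})$. For $t>p$ this vector
has a density, because each coordinate has a density given its past. A nonzero
polynomial vanishes only on a Lebesgue null set, so $\theta_1=\theta_{10}$. Thus
$\theta_0$ is the only maximizer of $M$.

By \eqref{Ww}, $\hth$ maximizes $n^{-1}\sum_{t\le n}w(\theta,X_t,\eta_t)$. By
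Lemmas~\ref{bounds} and~\ref{ulln}, this average converges uniformly to the
continuous function $M$, almost surely. Therefore
\begin{equation}\label{maxM}
M(\hth)\to\max_\Theta M\qquad\text{almost surely}.
\end{equation}
Every limit point of $\hth$ in the compact set $\Theta$ thus maximizes $M$, and so
equals $\theta_0$. \qed

\section{Proof of Theorem \ref{t2}}\label{app:2}

By \eqref{key}, the interior point $\theta_0$ maximizes $\E w(\theta,x,\eta_1)$ for
every $x$. Lemma~\ref{bounds} permits differentiation under the expectation, so
$\E\nabla w(\theta_0,x,\eta_1)=0$ for every $x$. Hence
$\nabla W_t(\theta_0)=\nabla w(\theta_0,X_t,\eta_t)$ is a stationary ergodic
martingale difference sequence. It is square integrable by Lemma~\ref{bounds}
and A5.

The theorem of \citet{B1961} states that
$n^{-1/2}\sum_{t\le n}Y_t\xrightarrow{d}N(0,\E Y_1^2)$ for every real, square
integrable, stationary ergodic martingale difference sequence $Y_t$. Applied to
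all linear combinations of the score, it gives
$\sqrt n\,\nabla l_n(\theta_0)\xrightarrow{d}N(0,J)$.

With probability tending to one, $\hth$ lies in the interior of $U$. On that
event $\nabla l_n(\hth)=0$, so
\[
\nabla l_n(\theta_0)=H_n(\hth-\theta_0),\qquad
H_n=-\int_0^1\nabla^2l_n\big(\theta_0+s(\hth-\theta_0)\big)\,ds .
\]
By Lemma~\ref{bounds} and A5, Lemma~\ref{ulln} applies to $\nabla^2w$ on $U$.
Together with consistency, it gives $H_n\to H$ in probability. Since $H$ is
invertible, Slutsky's lemma completes the proof. \qed

\section{Proof of Theorem \ref{t3}}

Write $v=(\theta_2,u,b)$ and $q_v(z)=ug_{\theta_2}(uz+b)$.

\subsection*{Part (i)}

Equation \eqref{root} with $q=q_v$ holds at $\lambda=0$, $v=(\theta_{20},1,0)$. Its
left side is smooth in $(\lambda,v)$ near this point, and its Jacobian in
$\lambda$ there is the positive definite matrix $\int TT^\top g_{\theta_{20}}$.
By the implicit function theorem, $\theta_2^*$ in \eqref{pyth} can be chosen so that
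\begin{equation}\label{cont}
\theta_2^*\to\theta_{20}\qquad\text{as }v\to(\theta_{20},1,0).
\end{equation}
This argument applies at every interior point of $\A$, and the choice of
$\theta_2^*$ does not involve the law of $\eta_1$.

As $\theta\to\theta_0$, we have $(u,b)\to(1,0)$ uniformly in $x\in\mathbb S$. So
$\theta_2^*\in\Theta_2$ for all $x$ and all $\theta$ in a small ball about
$\theta_0$. On that ball, \eqref{U} can replace \eqref{G} in \eqref{key}, and
Appendix~\ref{app:1} applies with the ball in place of $\Theta$.
Appendix~\ref{app:2} uses A4 only through consistency and through \eqref{key} near
$\theta_0$. Both claims follow. \qed

\subsection*{Part (ii)}

We shall put into $\Theta_2$ a mixture with a narrow spike at zero. No rescaling of
the innovations profits from the spike, but the residuals at a wrong value of
$\phi$ do.

Let $\mathcal P$ be the set of symmetric laws with variance one and finite fourth
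moment; atoms are allowed for now. Convergence in $\mathcal P$ means weak
convergence together with convergence of fourth moments. For $\eta$ with law in
$\mathcal P$, put
\[
R(v)=\E\log q_v(\eta),\qquad
I(v)=\E\big\{\nabla_v\log q_v(\eta)\,\nabla_v\log q_v(\eta)^\top\big\}.
\]
We use two facts.
\begin{itemize}
\item[(F1)] Where the weights are positive, $R$, $\nabla R$, $\nabla^2R$ and $I$
are jointly continuous in $v$ and the law. Indeed, the integrands are continuous
and, as in Lemma~\ref{bounds}, are $O(1+z^4)$ locally uniformly in $v$.
\item[(F2)] For $\theta_2$ in a compact subset of $\A$, maximization of
$R(\theta_2,u,0)$ over $u$ can be restricted to one compact subinterval of
$(0,\infty)$, the same for all laws. Indeed,
$-C(1+z^2)\le\log g_{\theta_2}(z)\le C-cz^2$ for some $c,C>0$, so
$R(\theta_2,1,0)\ge-2C$ and $R(\theta_2,u,0)\le C+\log u-cu^2$.
\end{itemize}
We also use the theorem of \citet{T1963} that a finite normal mixture determines
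its mixing measure. In particular, (ID) always holds.

\medskip
\noindent\emph{Step 1: a ball on which A4 holds.}
Let $g^\circ=\frac12f(\cdot\,;-\frac35,\frac45)+\frac12f(\cdot\,;\frac35,\frac45)$,
with parameter $\theta_2^\circ$, and let $v^\circ=(\theta_2^\circ,1,0)$. Choose a
closed ball $B\subset\A$ about $\theta_2^\circ$ on which the weights are positive,
$\mu_1<0$, and $\sigma_k>\max(|\mu_k|,\frac12)$ for $k=1,2$.

Suppose first that $\eta$ has density $g^\circ$. Then
$R(v)=R(v^\circ)-d(g^\circ,q_v)$, so $v^\circ$ is the only maximizer of $R$ with
$\theta_2\in B$. The matrix $-\nabla^2R(v^\circ)=I(v^\circ)$ is the Fisher
information. It is positive definite, because $v$ is a smooth coordinate system
for unconstrained two-component mixtures and the six functions
$z^jf(z;\pm\frac35,\frac45)$, $j=0,1,2$, are linearly independent. Also
$R(v^\circ)>\gamma$, where
\[
\gamma=\max_{\sigma>0}\E\log f(\eta;0,\sigma)=-\tfrac12\log(2\pi e)
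\]
is the same for all laws in $\mathcal P$.

Now let the law approach $g^\circ$. By (F1) and (F2), the maximizers of
$R(\theta_2,u,0)$ over $B\times(0,\infty)$ approach $(\theta_2^\circ,1)$.
Moreover, $-\nabla^2R$ and $I$ are eventually positive definite on a fixed ball
about $v^\circ$. So, for all laws in a small enough open neighbourhood
$\mathcal N\subset\mathcal P$ of $g^\circ$, there is a unique maximizer
$(\theta_{20},u_0)$, with $\theta_{20}$ interior to $B$, and the following hold.
\begin{itemize}
\item By \eqref{cont} at $\theta_2^\circ$, the tilt of $q_{(\theta_{20},u_0,0)}$
has its parameter in $B$. Identity \eqref{pyth} uses only the mean and variance of
$\eta$. By maximality its divergence term vanishes, so $u_0=1$. Thus A4(a) holds
on $B$.
\item Reflecting a mixture and exchanging its labels is a continuous map that fixes
$\theta_2^\circ$ and preserves $R(\cdot,1,0)$. It sends $\theta_{20}$ into $B$, so
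by uniqueness it fixes $\theta_{20}$. Hence
$g_{\theta_{20}}=\frac12f(\cdot\,;-m,s)+\frac12f(\cdot\,;m,s)$ with $0<m<s$. Up to
a constant, its logarithm is $-z^2/(2s^2)+\log\cosh(mz/s^2)$, which is even and
concave. So $\E\log g_{\theta_{20}}(a\eta+b)$ is even and concave in $b$, and A4(b)
holds.
\item At $v_0=(\theta_{20},1,0)$ we therefore have $\nabla R(v_0)=0$, and the
matrices $-\nabla^2R(v_0)$ and $I(v_0)$ are positive definite.
\item We have $\gamma<R(v_0)<0$. The first inequality holds by continuity, and the
second because $\sigma_k>\frac12$ gives $g_{\theta_{20}}<1$.
\end{itemize}
Note that $v_0$ depends on the law, and that $R(v_0)=\max_BR(\cdot,1,0)$ is
continuous in the law.

\medskip
\noindent\emph{Step 2: the spike.}
Let $\kappa=\sqrt{2/5}$. Let $\xi$ have density $g^\circ$ with probability
$1-\varepsilon$, and be uniform on $\{\pm\kappa,\pm2\kappa\}$ with probability
$\varepsilon$. Fix $\varepsilon>0$ so small that this law belongs to $\mathcal N$,
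and let $\xi'$ be an independent copy of $\xi$. For $0<r\le\frac12$ consider the
standardized mixture
\[
g^r=rf(\cdot\,;0,r^2)+(1-r)f(\cdot\,;0,s_r),\qquad s_r^2=\frac{1-r^5}{1-r},
\]
with parameter $\theta_2^r$. As $r\to0$ we have $g^r(0)\to\infty$, while
$\log g^r(z)\ge-C(1+z^2)$ uniformly in $r$. Since $\xi-\xi'/2=0$ with probability
$\varepsilon^2/8$, it follows that $\E\log g^r(\xi-\xi'/2)\to\infty$.

On the other hand, $f(z;0,\sigma)\le1/|z|$ for every $\sigma$, so
\[
ug^r(uz)\le r/|z|+f(z;0,s_r/u)\le2/|z|.
\]
The variable $\log|\xi|$ is integrable. Take any sequence of pairs $(r,u)$ with
$r\to0$ and $s_r/u\to\sigma\in[0,\infty]$. The reverse Fatou lemma gives
\[
\limsup\E\log\{ug^r(u\xi)\}\le\E\log f(\xi;0,\sigma)\le\gamma,
\]
where the middle term is $-\infty$ if $\sigma$ is $0$ or $\infty$. Since
$[0,\infty]$ is compact and $\gamma<R(v_0)$, we can fix $r$ such that, for the law
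of $\xi$,
\begin{equation}\label{spike}
\sup_{u>0}R(\theta_2^r,u,0)<R(v_0),\qquad\E\log g^r(\xi-\xi'/2)>0 .
\end{equation}
Set $\Theta_2=B\cup\{\theta_2^r\}$.

\medskip
\noindent\emph{Step 3: the model.}
For $0<\delta<\frac12$ let $\eta_t=\sqrt{1-\delta^2}\,\xi_t+\delta\zeta_t$, where
the $\xi_t$ are copies of $\xi$, the $\zeta_t$ are standard normal, and all are
independent. Then $\eta_t$ has a density, and its law tends to that of $\xi$ in
$\mathcal P$ as $\delta\to0$. For small $\delta$ this law is in $\mathcal N$, and
the first inequality in \eqref{spike} persists by (F1) and (F2). So A4 holds on
$\Theta_2$. Take
\[
\theta_{10}=(0,1,\delta),\qquad
\Theta_1=[-\tfrac12,\tfrac12]\times[\tfrac12,2]\times[\tfrac\delta2,\tfrac12].
\]
The condition $\phi^2+\alpha<1$ imposed by \citet{CSW2025} holds on $\Theta_1$.
Equation \eqref{dar} has the stationary ergodic solution
\[
y_t=\eta_t\sqrt{h_t},\qquad
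h_t=1+\sum_{j\ge1}\delta^j\eta_{t-1}^2\cdots\eta_{t-j}^2,
\]
with $\E y_t^2=\E h_t=1/(1-\delta)$. Thus A1--A5 hold.

To check A6, let $D_t$ be the Jacobian of $\theta\mapsto(\theta_2,u,b)$ at
$(\theta_0,X_t)$. Since $\nabla R(v_0)=0$, the chain rule gives
\[
H=-\E\{D_t^\top\nabla^2R(v_0)D_t\},\qquad J=\E\{D_t^\top I(v_0)D_t\}.
\]
The matrix $D_t$ sends a direction $(\dot\phi,\dot\omega,\dot\alpha,\dot\theta_2)$
to
\[
\big(\dot\theta_2,\ -(\dot\omega+\dot\alpha y_{t-1}^2)/(2h_t),\
-\dot\phi\,y_{t-1}/\sqrt{h_t}\big).
\]
This vanishes almost surely only for the zero direction, so $H$ and $J$ are
positive definite.

Finally, consider $\theta'=(\frac12,1,\delta,\theta_2^r)\in\Theta$. At
$(\theta',X_t)$ we have $u=1$ and
$b=-\frac12y_{t-1}(1+\delta y_{t-1}^2)^{-1/2}$. As $\delta\to0$,
$\E(y_t-\eta_t)^2\le\E h_t-1\to0$, so $y_t\to\xi_t$ in $L^2$. Since
$|b|\le|y_{t-1}|$, it follows that $\eta_t+b\to\xi_t-\xi_{t-1}/2$ in $L^2$. The
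function $\log g^r$ is continuous with quadratic growth, so
\[
M(\theta')=\E\log g^r(\eta_t+b)\to\E\log g^r(\xi-\xi'/2)>0 .
\]
Fix $\delta$ small enough. Then $M(\theta')>0>R(v_0)=M(\theta_0)$. The function
$M$ is continuous, and the proof of \eqref{maxM} did not use A4. Hence, almost
surely, $\hth$ eventually stays outside a fixed neighbourhood of $\theta_0$. \qed

\end{document}
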